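# Unique Globally-Optimal Repairs under Cross-Conflict Priorities: A Decidable Trichotomy for Denial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A priority relation over the facts of an inconsistent database selects its globally-optimal repairs. Cleaning is unambiguous when exactly one repair is selected, and testing this is known as *g-categoricity*. Kimelfeld, Livshits and Peterfreund determined its complexity for some sets of functional dependencies (FDs), with priorities only between conflicting facts. They asked for a classification, and for the effect of allowing other priorities.

We classify the data complexity of g-categoricity under *cross-conflict* priorities, that is, arbitrary acyclic relations over the facts. The classification covers every finite set of denial constraints with comparisons over the rationals. The problem is in polynomial time, NP-complete, or coNP-hard, and the case is decidable from the constraints. In the first case, all globally-optimal repairs can be enumerated with polynomial delay. The same three cases cover every hereditary class of conflict hypergraphs with bounded edge size. For FDs, the third case is always $\Pi_2^p$-complete.

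## 1. Introduction

A database that violates its integrity constraints can usually be made consistent in many ways. Following Arenas, Bertossi and Chomicki [1], the candidates are called *repairs*. For denial constraints, they are the maximal consistent subsets of the database. Staworko, Chomicki and Marcinkowski [12] narrow the choice using a priority relation over facts. A repair is *globally optimal*, or a *g-repair*, if it cannot be changed so that each deleted fact is outranked by an inserted one.

Kimelfeld, Livshits and Peterfreund [7] studied the complexity of *g-categoricity*: is there exactly one g-repair? They showed that the problem is tractable for one FD per relation and for transitive priorities, and $\Pi_2^p$-complete for certain pairs of FDs. Their model compares two facts only if they take part in a common conflict. Among the directions they left open are a classification of g-categoricity, at least for FDs, the effect of removing the requirement on priorities, and the enumeration of preferred repairs.

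Removing the requirement is natural, since one fact can be more recent or more reliable than another without contradicting it. Fagin, Kimelfeld and Kolaitis [6] introduced such *cross-conflict* priorities and classified g-repair checking for them over FDs.

In this paper we classify g-categoricity with cross-conflict priorities for all denial constraints, with any number of atoms and with comparisons over the rationals. Under data complexity, each finite set of constraints falls into one of three cases, and the case is decidable.

- The problem is in polynomial time, and the g-repairs can be enumerated with polynomial delay.
- The problem is NP-complete.
- The problem is coNP-hard.

The second case is unusual for a uniqueness problem, since it is uniqueness that has a short certificate. It already occurs for $R(A,B,C)$ with the FD $A\to B$. For FDs we determine the exact complexity in all three cases.

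The classification is structural. We identify three shapes of conflict hypergraphs, which we call *plain*. In a plain hypergraph, every g-repair can be reached from a greedy one by local changes, passing only through g-repairs. Hence, uniqueness can be tested near the greedy repair. Conversely, we characterize plain hypergraphs by excluded minors, and show that an excluded minor together with a large matching minor causes coNP-hardness. The main difficulty is that these two minors may overlap and interact arbitrarily.

Our upper bounds also hold when priorities are confined to conflicts. Our lower bounds use cross-conflict priorities, so we do not classify that restricted model. Comment 3.6 explains what follows for it.

## 2. Preliminaries

### 2.1 Instances and Constraints

An *instance* over a relational signature is a finite set of facts, whose values are rational numbers. A *denial constraint* (DC) has the form
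$$\neg\exists\mathbf x\,\big(R_1(\mathbf x_1)\wedge\dots\wedge R_m(\mathbf x_m)\wedge\gamma\big),$$
where $m\ge1$ and $\gamma$ is a conjunction of comparisons ($=,\ne,<,\le$) among constants and variables of the atoms. We omit the quantifier in examples. FDs and conditional FDs are expressible by DCs. Throughout, $\Sigma$ is a finite set of DCs. We write $X+f$ for $X\cup\{f\}$ and $X-f$ for $X\setminus\{f\}$.

### 2.2 Conflict Hypergraphs and Minors

A *conflict hypergraph* $H$ consists of a set of facts and a family of nonempty *edges*, none containing another. It is finite unless stated otherwise. A set is *consistent* if it contains no edge, and a *repair* is a maximal consistent set. The *rank* of $H$ is the size of its largest edge.

A fact that forms an edge by itself is a *loop*. Loops belong to no repair and isolated facts belong to every repair. By a *component* we mean a connected component with at least two facts.

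For a consistent set $C$, the *contraction* $H/C$ has the facts outside $C$, and $X$ is consistent in it when $X\cup C$ is consistent in $H$. A *minor* of $H$ is the restriction of a contraction to a subset of its facts.

We use $+$ also for the disjoint union of hypergraphs, and $nH$ for $n$ disjoint copies. The graphs $K_2$, $K_3$, $P_3$ and $K_{1,n}$ are the edge, the triangle, the three-vertex path and the star with $n$ leaves. The hypergraph $E_3$ is a single edge of size three. We denote by $\mu(H)$ the largest $n$ such that $nK_2$ is a minor of $H$.

A class of hypergraphs is *hereditary* if it is closed under isomorphism and restriction. The conflict hypergraph of an instance has as edges the minimal subsets that violate $\Sigma$. Up to isomorphism, these hypergraphs form a hereditary class $\mathcal C_\Sigma$ of bounded rank.

### 2.3 Preferred Repairs

A *priority* is any acyclic relation $\succ$ over the facts. If $f\succ g$, then $f$ *dominates* $g$.

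**Definition 2.1** ([6, 12]). Let $J\ne J'$ be consistent sets. Call the facts of $J'\setminus J$ *new* and those of $J\setminus J'$ *removed*. Then $J'$ is an *improvement* of $J$ if every removed fact is dominated by a new fact. A *g-repair* is a consistent set that has no improvement.

Every g-repair is a repair. Every improvement has a new fact, and it remains an improvement when extended to a repair.

**Example 2.2.** Suppose that a key produces the conflicts $\{a_1,b_1\}$ and $\{a_2,b_2\}$, and that $a_1\succ b_2$ and $a_2\succ b_1$. No conflicting facts are compared, yet $\{a_1,a_2\}$ improves $\{b_1,b_2\}$. The other three repairs are g-repairs.

## 3. Categoricity

**Problem 3.1.** The problem *g-categoricity*$\langle\Sigma\rangle$ asks whether a given instance with a given priority has exactly one g-repair. For a class $\mathcal C$, the problem *g-categoricity*$\langle\mathcal C\rangle$ asks the same about an explicitly given hypergraph that is promised to be in $\mathcal C$.

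A component is *uniform* if, for some $s\ge2$, its edges are all of its $s$-element subsets.

**Definition 3.2.** A hypergraph is *plain* if it has one of the following shapes.

- *Multipartite:* every component is a complete multipartite graph.
- *Disjoint:* every component is a single edge.
- *Quota:* one component is uniform, and every other component is $K_2$.

For a multipartite $H$, let $\sigma(H)$ be the sum, over the components, of the size of the largest part minus one. Let $\tau(H)$ be the smaller of $\sigma(H)$ and the number of components with at least three parts. A class is *wild* if $\mu$ is unbounded on its members that are not plain.

Our main result is the following.

**Theorem 3.3.** *Let $\mathcal C$ be a hereditary class of bounded rank, and allow cross-conflict priorities.*

1. *If $\mathcal C$ is not wild and $\tau$ is bounded on its multipartite members, then g-categoricity$\langle\mathcal C\rangle$ is in polynomial time, and the g-repairs can be enumerated with polynomial delay.*
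2. *If $\mathcal C$ is not wild and $\tau$ is unbounded on its multipartite members, then the problem is NP-complete.*
3. *If $\mathcal C$ is wild, then the problem is coNP-hard.*

*For $\mathcal C=\mathcal C_\Sigma$, the same statements hold for g-categoricity$\langle\Sigma\rangle$, and the case is decidable from $\Sigma$.*

The problem is always in $\Pi_2^p$: a g-repair always exists, so it asks whether one of every two distinct consistent sets has an improvement. In cases 2 and 3, the g-repairs cannot be enumerated in time polynomial in the input and output unless P = NP. Indeed, running such an algorithm for the time allowed for one output would decide uniqueness.

**Example 3.4.** The DC $\neg(R(x)\wedge S(y)\wedge x<y)$ is tractable, since $\mu\le1$. So is $\neg(R(x)\wedge S(x)\wedge T(x))$, whose hypergraphs are disjoint. The constraint "each company has at most one CEO" over a binary relation is tractable, since $\sigma=0$. In contrast, "each company has at most two CEOs" is wild, as witnessed by many companies with four candidates each.

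**Theorem 3.5.** *Let $\Sigma$ be a set of FDs, and allow cross-conflict priorities.*

1. *Suppose that, up to equivalence, $\Sigma$ has at most one nontrivial FD per relation. If these FDs are all keys, or all have an empty left-hand side, then g-categoricity$\langle\Sigma\rangle$ is in polynomial time. Otherwise it is NP-complete.*
2. *For every other $\Sigma$, the problem is $\Pi_2^p$-complete.*

**Comment 3.6.** In the original conflict hypergraph [5], every set of facts that matches a DC is an edge, whether minimal or not. Add to $\Sigma$ all extensions of its DCs by two atoms with fresh variables. The result is equivalent to $\Sigma$, and every two facts of an inconsistent instance now share an edge. So, with that convention and assuming P ≠ NP, case 1 consists of exactly those $\Sigma$ for which the restricted problem of [7] is tractable under *every equivalent formulation*.

## 4. Preliminary Insights

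From now on, $r\ge3$ bounds the rank.

### 4.1 The Greedy Repair

Fix a linear order $>$ that contains $\succ$. The words "higher" and "lower" refer to this order. Scan the facts from highest to lowest, and keep each fact that preserves consistency. We denote the resulting *greedy repair* by $J_0$.

As in [12], $J_0$ is a g-repair. The highest fact on which $J_0$ and an improvement differ would be new, and then the scan would have kept it.

### 4.2 Minors

Cross-conflict priorities can simulate contraction. Thus, it suffices to prove hardness on minors that can be constructed efficiently.

**Lemma 4.1.** *Let $\succ$ be a priority on the restriction of $H/C$ to $U$. Extend it so that every fact of $C$ dominates every fact of $U$. The g-repairs of $H$ restricted to $C\cup U$ are then the sets $C\cup K$, where $K$ is a g-repair of the minor.*

*Proof.* A consistent set that misses a fact of $C$ is improved by $C$. If a set contains $C$, then so do its improvements, since the facts of $C$ are undominated. ∎

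We use two known results.

**Theorem 4.2** ([4, 13]). *If $H$ has rank at most $r$, has $m$ edges, and satisfies $\mu(H)\le k$, then it has at most*
$$\sum_{j=0}^{k(2r-3)2^{r-2}}\binom mj\binom r2^{j}$$
*repairs* [13]. *For fixed $r$, all repairs can be listed in time polynomial in the size of $H$ and their number* [4].

When $\mu$ is bounded, we can therefore find all g-repairs in polynomial time by comparing all pairs of repairs.

### 4.3 Homogeneous Sequences

Consider sequences $(\mathbf w;\mathbf v_1,\dots,\mathbf v_n)$ of tuples of facts, where $\mathbf w$ has a fixed length and the $\mathbf v_i$ have a common fixed length. A sequence is *homogeneous* if, for each $j\le r$, the equalities and edges among the entries of $\mathbf w,\mathbf v_{i_1},\dots,\mathbf v_{i_j}$ are the same for all $i_1<\dots<i_j$.

For sequences in instances we use a stronger requirement. The relation symbols in $\mathbf w,\mathbf v_i,\mathbf v_j$, and the order relations among their values and the constants of $\Sigma$, must be the same for all $i<j$. In both settings, the common data is the *pattern* that the sequence *realizes*.

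**Lemma 4.3.** *Given sequences of unbounded length, some pattern is realized by arbitrarily long subsequences of them. For a fixed such pattern, a realization of length $n$ can be built in time polynomial in $n$. In instances, a pattern with a realization of length three has realizations of all lengths.*

*Proof.* There are finitely many patterns, so the first claim follows from Ramsey's theorem. A hypergraph pattern directly lists the equalities and edges of its realizations.

An instance pattern prescribes the comparisons among $O(n)$ values and the constants. The axioms of a total preorder involve three elements at a time, so they hold for all lengths if they hold for length three. We sort the values and assign evenly spaced rationals in the gaps determined by the constants. ∎

## 5. Plain Hypergraphs

In this section we prove cases 1 and 2 of Theorem 3.3.

### 5.1 Connectivity of the g-Repairs

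Two repairs are *adjacent* if they differ in exactly one component. The repairs of a complete multipartite component are its parts. Those of a uniform component are its $(s-1)$-element subsets. Hence, a repair of a plain hypergraph has polynomially many adjacent repairs.

Suppose that all components are uniform. An *exchange cycle* of a repair $N$ consists of distinct components $B_1,\dots,B_p$, with $p\ge1$, and facts $g_j\in B_j\cap N$ and $x_j\in B_j\setminus N$ such that $x_j\succ g_{j+1}$, with indices modulo $p$. This extends the cycle test for keys in [6].

A repair is a g-repair exactly when it has no exchange cycle. Given a cycle, replacing each $g_j$ by $x_j$ is an improvement. Conversely, if a repair improves $N$, then each changed component has a removed fact that is dominated from a changed component. Following these dominations backwards gives a cycle.

**Lemma 5.1.** *In a plain hypergraph, every g-repair $J\ne J_0$ is adjacent to a g-repair $N$ with $|J_0\setminus N|<|J_0\setminus J|$.*

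*Proof.* To *reset* a component means to make $J$ agree with $J_0$ on it.

**Multipartite hypergraphs.** Call the highest fact of a component its *top*. Every top belongs to $J_0$. Among the components where $J$ and $J_0$ differ, let $B$ have the highest top. Obtain $N$ by resetting $B$.

Suppose that a repair improves $N$, and let $B'$ be the changed component with the highest top. That top is not removed, since no new fact is higher. Distinct parts are disjoint, so the top is not in $N$. Thus $N$ and $J_0$ differ on $B'$, and the top of $B'$ is lower than that of $B$. It follows that $B$ is unchanged. The same changes then improve $J$, a contradiction.

**Disjoint and quota hypergraphs.** All components are uniform, and $J_0$ consists of the highest $s-1$ facts of each. We first claim that an exchange cycle of any repair $N$ has no fact above $\max(J_0\setminus N)$ or below $\min(N\setminus J_0)$.

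The highest fact of the cycle is some $x_j$. If $x_j\in J_0$, then it is in $J_0\setminus N$. Otherwise the lower fact $g_j$ is not in $J_0$ either. Then $B_j$ has a fact of $J_0\setminus N$, and that fact is higher than $x_j$.

Similarly, the lowest fact of the cycle is some $g_j$. If $g_j\notin J_0$, then it is in $N\setminus J_0$. Otherwise $x_j\in J_0$, so $B_j$ has a fact of $N\setminus J_0$, and that fact is lower than $g_j$. This proves the claim.

Let $\alpha=\max(J_0\setminus J)$ and $\beta=\min(J\setminus J_0)$. Define $N$ by the first rule that applies.

- If the component of $\beta$ is a single edge, reset it. Its only fact outside $N$ is then $\beta$.
- If the component of $\alpha$ is $K_2$, reset it. Its only fact in $N$ is then $\alpha$.
- Otherwise, both facts lie in the distinguished component of a quota hypergraph. Let $N=J+\alpha-\beta$.

By the claim, an exchange cycle of $N$ avoids $\beta$ under the first rule, $\alpha$ under the second, and both under the third. So it avoids every fact on which $N$ and $J$ differ. It would then be an exchange cycle of $J$, a contradiction. ∎

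**Corollary 5.2.** *A plain hypergraph has a unique g-repair if and only if every repair adjacent to $J_0$ has an improvement.*

### 5.2 Proof of Tractability

**Lemma 5.3.** *Fix $k\ge1$. One can test in polynomial time whether a repair $J$ has an improvement, if the hypergraph is disjoint, quota, or multipartite with $\tau\le k$.*

*Proof.* The following two cases cover these hypergraphs.

**Case A: all but at most $k$ components are single edges or complete bipartite graphs.** Call the exceptions *special*. In the other components, every edge has exactly one fact outside $J$.

Try every choice of repairs for the special components. Let $X_0$ and $R_0$ be the facts that the choice adds and removes. Initialize $X$ to the facts outside $J$ in the other components. Repeatedly delete from $X$ a fact that lies in an edge none of whose $J$-facts is dominated by a fact of $X\cup X_0$. Accept if, in the end, $X\cup X_0$ is nonempty and dominates every fact of $R_0$.

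If we accept, we get an improvement by adding $X\cup X_0$ and removing $R_0$ and the dominated $J$-facts of the other components. Conversely, consider an improving repair that agrees with the choice. By induction, none of its new facts is ever deleted from $X$, so we accept.

**Case B: the hypergraph is multipartite and $\sigma\le k$.** At most $k$ components are not cliques. Try every set $G$ of at most $2k+1$ components that includes them, and every choice of parts in $G$ that differs from $J$. Let $X_0$ be the new facts of the choice.

Let $D$ consist of the facts of $J$ that are not dominated from $X_0$, and are either removed by the choice or lie in a component outside $G$. Join a component $B\notin G$ to $g\in D$ if $g\in B$ or some fact of $B\setminus J$ dominates $g$. Accept if this bipartite graph has a matching that covers $D$.

Given such a matching, apply the choice. Whenever $B$ is matched to $g\notin B$, also replace the $J$-fact of $B$ by a fact of $B\setminus J$ that dominates $g$. A removed fact that is not dominated from $X_0$ is matched to a component other than its own. Hence we get an improvement.

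Conversely, take an improving repair that changes a minimal set of components. Fix a new dominator $\delta(g)$ for each removed fact $g$. Every changed component $B$ contains some $\delta(g_B)$, since otherwise its change could be undone. The facts $g_B$ are distinct. As $\sigma\le k$, there are at most $k$ other removed facts.

Put in $G$ the components of the dominators of these other facts, the components that are not cliques, and one changed component. Choose their parts as in the improvement. Each fact of $D$ either lies in an unchanged component $B\notin G$ or equals $g_B$ for a changed component $B\notin G$. Match it to that $B$. ∎

To prove case 1, first test whether the input is plain. If it is not, then $\mu$ is bounded and Theorem 4.2 applies. If it is, perform a breadth-first search of the g-repairs from $J_0$, a standard enumeration technique (compare [2]). Print each g-repair when it leaves the queue, test its adjacent repairs by Lemma 5.3, and enqueue the unseen g-repairs. The delay is polynomial, and Lemma 5.1 shows that every g-repair is reached.

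### 5.3 Proof of NP-Completeness

In case 2, membership in NP follows from Theorem 4.2 and Corollary 5.2. For a plain input, guess an improvement of each repair adjacent to $J_0$.

If $\tau(H)\ge2n^2$, then $H$ has a part with at least $n$ facts or has $n$ components that are not cliques. It also has $2n$ components that contain triangles. As $\mathcal C$ is hereditary, it follows that
$$\mathcal C\text{ contains all the graphs }K_{1,n}+nK_3,\text{ or all the graphs }nP_3+nK_3.\tag{1}$$
Conversely, (1) implies that $\tau$ is unbounded.

We view the first graph as a sequence in which $\mathbf w$ is the center and $\mathbf v_i$ is a leaf and a triangle. In the second, $\mathbf w$ is empty and $\mathbf v_i$ is a path and a triangle. For $\mathcal C=\mathcal C_\Sigma$, Lemma 4.3 then constructs corresponding instances in polynomial time.

**Construction.** Let $\psi$ be a CNF formula with clauses $c_1,\dots,c_m$. For the second family, take:

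- an edge $\{h,\ell\}$;
- a triangle $\{u_y,y,\neg y\}$ for each variable $y$;
- a path with center $t_j$ and ends $c_j,d_j$ for each clause.

Let each literal dominate the clauses that contain it. Further, let
$$h\succ u_y,\quad u_y\succ y,\quad u_y\succ\neg y,\quad c_j\succ t_j,\quad h\succ d_1,\quad t_j\succ d_{j+1}\ (j<m),\quad t_m\succ\ell .$$
This relation is acyclic. For the first family, identify all the $t_j$ and omit the $d_j$.

**Correctness.** Let $U$ consist of all $u_y$, $c_j$ and $d_j$. Every g-repair contains $U$, or else it can be improved within one component. The greedy repair is $U+h$, and the only other candidate is $U+\ell$.

If $\psi$ is satisfiable, then $h$, the true literals and all the $t_j$ form an improvement of $U+\ell$.

Conversely, consider an improvement of $U+\ell$. If $h$ is not new, then no $u_y$ is removed, so no literal is new. Then no $c_j$ is removed and no $t_j$ is new, which leaves no new fact. Thus $h$ is new, $\ell$ is removed and $t_m$ is new. By downward induction, every $t_j$ is new and every $c_j$ is removed. The new literals are consistent and meet every clause, so $\psi$ is satisfiable.

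Hence, the g-repair is unique exactly when $\psi$ is satisfiable.

## 6. Wild Classes

We now prove case 3, using two lemmas whose proofs are in the appendix.

### 6.1 Obstructions

An *obstruction* is a hypergraph $F$ of one of the following kinds.

- **(O1)** The facts are $h$, $\ell$ and those of a set $e$ with $|e|\ge2$. Here $e$ is an edge of $F/\{h\}$, and $\{h,\ell\}$ and $\{q,\ell\}$ are edges of $F$ for some $q\in e$.
- **(O2)** The facts are $h,q,q',\ell$. The set $\{h,q,q'\}$ is an edge, $\{q,\ell\}$ is consistent, $\{h,q,\ell\}$ is inconsistent, and $\{q,q',\ell\}$ is not an edge.
- **(O3)** $F$ is $E_3+K_3$ or $E_3+P_3$.

**Lemma 6.1.** *A hypergraph is plain if and only if it has no obstruction as a minor. If it is not plain and has rank at most $r$, then it has a restriction that is not plain with at most $c_r=r+4+r2^{r+4}$ facts.*

### 6.2 Four Hard Families

In each family below, the $n$th hypergraph $H_n$ has $n$ disjoint *pairs* $\{a_i,b_i\}$, for $0\le i<n$.

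- **(F1)** $H_n=F+nK_2$ for a fixed obstruction $F$.
- **(F2)** The edges are the unions of two distinct pairs.
- **(F3)** The edges are the sets $\{z,a_i,b_i\}$, for one additional fact $z$.
- **(F4)** There are an additional fact $h$ and an additional set of facts $C$. Deleting $h$ and contracting $C$ leaves exactly the pairs as edges. The set $\{h,b_0\}$ is inconsistent, and exactly one repair contains $h$.

**Lemma 6.2.** *For each of these families, if $H_n$ and its named parts can be constructed in time polynomial in $n$, then g-categoricity is coNP-hard on the restrictions of the $H_n$.*

### 6.3 Finding a Hard Family

Let $\mathcal C$ be wild. We show that one of the four families occurs among its minors.

**Step 1: a flower.** Take members of $\mathcal C$ that are not plain and have arbitrarily large matching minors. In each, let $\mathbf w$ list the restriction given by Lemma 6.1. For each edge $\{x_i,y_i\}$ of the matching, let $\mathbf v_i$ list $x_i$, $y_i$ and at most $r-2$ contracted facts that form an edge with them. We may assume that the tuple lengths are fixed.

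Apply Lemma 4.3. By homogeneity, a fact shared by two of the $\mathbf v_i$ is shared by all of them. Collect the shared facts in a set $Z$, and let $W$ consist of $Z$ and the facts of $\mathbf w$.

Repeating the pattern over the index set $\mathbb Q$ gives an infinite hypergraph $\Phi$ on $W\cup(\mathbb Q\times V)$, where $V$ is finite. We call it a *flower*. Its finite restrictions belong to $\mathcal C$, and its restriction to $W$ is not plain. It is invariant under increasing bijections of the indices.

Write $c_i$ for $(i,c)$ and $Q_i$ for $\{i\}\times Q$. The sets $V_i$ are the *petals*. The *trace* of a set $e$ at $j$ is the set $Q$ with $e\cap V_j=Q_j$. Intervals are nonempty and open. Whenever an interval $L$ is paired with a finite set $T$ below, $L$ contains no index used by $T$.

We will use the following operation. Let $e\subseteq L\times V$ be an edge of $\Phi/T$ with a nonempty trace $Q$ at $j$. To *zoom in at $j$*, add $e\setminus V_j$ to $T$, and shrink $L$ to an interval around $j$ that contains no other index of $e$. The new set $T'$ is consistent. By invariance, $T'\cup Q_i$ is inconsistent for every $i$ in the new interval $L'$.

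**Step 2: minimal petals.** Call $(T,L,Q)$ a *model* if, for some distinct $x,y\in Q$:

- $T\cup Q_i$ is inconsistent for all $i\in L$; and
- $T\cup X$ is consistent whenever $X\subseteq L\times Q$ contains no set $\{x_i,y_i\}$.

Call it *clean* if $|Q|\ge2$ and, for $X\subseteq L\times Q$, the set $T\cup X$ is consistent exactly when $X$ contains no $Q_i$. Every clean triple is a model. By construction, $(Z,\mathbb Q,V)$ is a model.

Choose a model with $|Q|$ minimum. We claim that it is clean. Otherwise, some edge $e\subseteq L\times Q$ of $\Phi/T$ contains no $Q_i$. Choose such an $e$ that contains the fewest sets $\{x_i,y_i\}$. It contains one, say at $j$, where its trace is some $Q'\subsetneq Q$. Zoom in at $j$.

If $X\subseteq L'\times Q'$ contains no $\{x_i,y_i\}$, then $(e\setminus V_j)\cup X$ contains fewer such sets than $e$, and contains no $Q_i$. It is therefore consistent with $T$. So $(T',L',Q')$ is a smaller model, a contradiction.

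Now add $T$ to $W$, restrict the petals to $L\times Q$, and identify $L$ with $\mathbb Q$. After renaming, we have a flower in which $(Z,\mathbb Q,V)$ is clean for some $Z\subseteq W$, and
$$\text{no clean triple }(T,L,Q)\text{ has }Q\subsetneq V.\tag{2}$$

**Step 3: harmless sets.** A subset of $\mathbb Q\times V$ is *partial* if it contains no petal. A finite set $S$ is *harmless on $L$* if $S\cup X$ is consistent for every partial $X\subseteq L\times V$. All subsets of $Z$ are harmless on $\mathbb Q$.

**Lemma 6.3.** *If $S$ is harmless on $L$ and $S\cup(L\times V)$ is inconsistent, then $(S\cup C_0,L',V)$ is clean for some finite $C_0\subseteq L\times V$ and some interval $L'\subseteq L$.*

*Proof.* Take an edge $e\subseteq L\times V$ of $\Phi/S$ that contains the fewest petals. It contains some $V_j$. Zoom in at $j$, and let $C_0=e\setminus V_j$. For a partial $X\subseteq L'\times V$, the set $C_0\cup X$ contains fewer petals than $e$, so it is consistent with $S$. ∎

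**Step 4: the cases.** To *reduce* a petal means to contract all but two of its facts.

*Case A: $\mathbb Q\times V$ is consistent.* Take a minimal $S\subseteq Z$ such that $S\cup(\mathbb Q\times V)$ is inconsistent, and let $z\in S$. Apply Lemma 6.3. Contract $(S-z)\cup C_0$ and reduce $n$ petals in $L'$. Keep only $z$ and the resulting pairs. By minimality, every set without $z$ is consistent. A set with $z$ is consistent exactly when it contains no pair. This is (F3).

*Case B: $\mathbb Q\times V$ is inconsistent, and some consistent finite set is not harmless on some interval.* By taking a minimal such set, we get $S$, $h$ and $L$ such that $S$ is harmless on $L$, while $S+h$ is consistent and not harmless on $L$.

Call $c\in V$ *dead* if $S+h+c_i$ is inconsistent for $i\in L$. Choose $S$, $h$ and $L$ so that the set $D$ of dead elements is as large as possible. We claim that every partial subset of $L\times(V\setminus D)$ is consistent with $S+h$.

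Suppose not. Among the partial edges of $\Phi/(S+h)$ in $L\times(V\setminus D)$, choose an edge $e$ and an index $j$ with a smallest nonempty trace $Q$. Zoom in at $j$. The set $S'=S\cup(e\setminus V_j)$ is harmless on $L'$, while $S'+h$ is consistent and not harmless on $L'$.

- If $|Q|=1$, then $S'$, $h$ and $L'$ have more dead elements, a contradiction.
- If $|Q|\ge2$, then $(S'+h,L',Q)$ is clean, contradicting (2). Indeed, let $X\subseteq L'\times Q$ contain no $Q_i$. An edge of $\Phi/(S+h)$ inside $(e\setminus V_j)\cup X$ would be partial and would meet $X$. It would thus have a nonempty trace smaller than $Q$.

This proves the claim. Since $S+h$ is not harmless, $D$ is nonempty. Hence $L\times(V\setminus D)$ is itself partial, and it is consistent with $S+h$.

By invariance, $L\times V$ is inconsistent, so Lemma 6.3 applies to $S$. Choose $b\in D$ and $a\in V-b$, and take the pairs $\{a_i,b_i\}$ of $n$ petals in the interval given by the lemma. Let $C$ consist of $C_0$ and the other facts of these petals. Restrict $\Phi/S$ to $h$, $C$ and the pairs. Its only repair containing $h$ consists of $h$ and all facts $c_i$ with $c\notin D$. This is (F4).

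*Case C: $\mathbb Q\times V$ is inconsistent, and every consistent finite set is harmless on every interval that avoids its indices.* Then every nonempty trace of an edge $e$ is $V$. Otherwise, $e\setminus V_j$ would not be harmless near $j$. So the edges inside $\mathbb Q\times V$ are exactly the unions of $k$ petals, for some $k\ge1$.

If $k\ge2$, delete $W$, contract $k-2$ petals and reduce $n$ others. This gives (F2). If $k=1$, every petal is a component. Reducing $n$ petals and applying Lemma 6.1 to $W$ gives (F1).

In every case, the minor is obtained in a fixed way from a fixed finite set and $n$ petals. Lemma 4.3 builds the required member of $\mathcal C$, or the required instance, in polynomial time. Lemmas 4.1 and 6.2 now prove case 3.

## 7. Classifying the Constraints

### 7.1 Decidability

By Step 1 above, if $\mathcal C_\Sigma$ is wild, then some instance pattern with $|\mathbf w|\le c_r$ and $|\mathbf v_i|\le r$ has a realization of length $r$ in which:

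- the restriction to $\mathbf w$ is not plain;
- the first two entries $x_i,y_i$ of each $\mathbf v_i$ occur nowhere else in $\mathbf v_1,\dots,\mathbf v_r$;
- each $\mathbf v_i$ is inconsistent; and
- every set of entries of $\mathbf v_1,\dots,\mathbf v_r$ that contains no $\{x_i,y_i\}$ is consistent.

Conversely, such a pattern has realizations of all lengths by Lemma 4.3. The four properties persist, because an edge has at most $r$ facts. Contracting the entries of the $\mathbf v_i$ other than the $x_i$ and $y_i$ then shows that $\mathcal C_\Sigma$ is wild.

There are finitely many order types of such sequences of length $r$, and we can inspect them all. The same search decides (1), using the sequences described in Section 5.3. This completes the proof of Theorem 3.3. ∎

### 7.2 Functional Dependencies

We now prove Theorem 3.5. With one FD per relation, all conflict graphs are multipartite. If all the FDs are keys, then $\sigma=0$. If all have an empty left-hand side, then the number of components is bounded. Otherwise, an FD that is not a key gives arbitrarily large stars, and an FD with a nonempty left-hand side gives arbitrarily many further triangles. Part 1 follows from Theorem 3.3.

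For part 2, we use [7, Section 5.2], which builds on [6]. It shows that one of the following schemas maps into every remaining schema by a polynomial-time injection on facts that preserves consistency and inconsistency:

- $R(A,B,C)$ with $\emptyset\to A$ and $B\to C$;
- $R(A,B)$ with $A\to B$ and $B\to A$.

The first is $\Pi_2^p$-hard even without cross-conflict priorities [7, Theorem 7.2]. The conflict graphs of the second are the line graphs of bipartite graphs. They include all disjoint unions of paths and triangles, and we prove hardness on those.

Given $\forall\mathbf x\exists\mathbf y\,\psi$ with $\psi$ in CNF, start with the path construction of Section 5.3, with triangles only for $\mathbf y$. Extend $\{h,\ell\}$ to a path $h,\ell,q,q'$, and let $q\succ q'$. For each universal variable $x$, add the edge $\{x,\neg x\}$ and let
$$h\succ x,\qquad h\succ\neg x,\qquad x\succ q,\qquad q'\succ\neg x .$$
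These literals also dominate the clauses that contain them. The relation remains acyclic, and every g-repair still contains $U$.

A g-repair that contains $h$ contains $q$, since $q\succ q'$. It contains no $\neg x$, since $q$ and $\neg x$ could be replaced by $q'$ and $x$. So it is the greedy repair.

Every other candidate is $U\cup\{\ell,q'\}\cup K$, where $K$ has one literal of each universal variable. Consider an improvement of it. If $h$ is not new, then no fact of $K$ and no $u_y$ is removed. As before, no $t_j$ is then new, so $\ell$ stays and $q$ is not new, which leaves no new fact. Thus $h$ is new. As before, the new literals meet every clause, and the universal ones among them lie outside $K$.

Conversely, a satisfying assignment that falsifies the literals of $K$ gives an improvement consisting of $h$, $q'$, the true literals and all the $t_j$. So all these candidates have improvements exactly when $\forall\mathbf x\exists\mathbf y\,\psi$ holds. ∎

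## 8. Related Work on Preferred Repairs

The closest classification is that of Fagin, Kimelfeld and Kolaitis [6]. It concerns g-repair *checking* for FDs with cross-conflict priorities. Their tractable schemas are those with one key per relation, or with one FD with an empty left-hand side per relation. Theorem 3.5 shows that uniqueness has the same tractability boundary, and that its hard side splits into two complexity classes.

Counting and enumerating preferred repairs were studied by Livshits and Kimelfeld [9] and in the journal version [8] of [7]. Bienvenu and Bourgaux [3] proved that uniqueness of g-repairs is $\Pi_2^p$-complete for DL-Lite knowledge bases, and that enumeration is intractable there even for transitive priorities. Their priorities relate conflicting facts, and their bounds are for whole languages rather than for each set of constraints.

The role of matching minors in bounding the number of maximal independent sets is due to Yolov [13]. The graph step in Lemma 6.1 is a familiar argument about paw-free graphs (see [10]), and the extraction of homogeneous sequences is a standard use of Ramsey's theorem.

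## 9. Concluding Remarks

Assuming P ≠ NP, we have determined the sets of denial constraints for which g-categoricity with cross-conflict priorities is tractable. They are also the sets whose g-repairs can be enumerated efficiently.

We have not determined the exact complexity of every wild set. Wild sets of FDs are $\Pi_2^p$-complete, while the wild constraint $\neg(R(x)\wedge S(x)\wedge T(y)\wedge y=0)$ is coNP-complete. For the latter, every edge has exactly one fact outside each repair, so the procedure in Case A of Lemma 5.3 checks g-repairs. A natural next step is to classify g-repair checking for all denial constraints.

## Appendix A. Proofs for Section 6

### A.1 Proof of Lemma 6.1

**The "only if" direction.** Each of the three shapes is preserved by deletion and contraction, except that a quota hypergraph may become disjoint. So it suffices to check that obstructions are not plain.

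In (O1), the facts $h,\ell,q$ induce $P_3$. In a plain hypergraph their component would be complete multipartite, and contracting $h$ would isolate $q$. In (O2), all four facts lie in a component with an edge of size three. In a plain hypergraph this component would be uniform, making $\{q,q',\ell\}$ an edge. The case (O3) is immediate.

**The "if" direction.** Suppose that $H$ has no obstruction as a minor. We use basic matroid theory [11, Chapter 39].

*Step 1: a component whose consistent sets do not form a matroid is complete multipartite.*

Such a component has consistent sets $X,Y$ with $|X\setminus Y|=1$ and $|Y\setminus X|=2$ that violate the augmentation axiom. Contracting $X\cap Y$ gives a $P_3$ minor. Choose a $P_3$ minor, with center $c$ and ends $u,v$, whose contracted set $C$ is minimal.

Suppose that $q\in C$, and consider $H/(C-q)$. By minimality, one of $\{c,u\}$ and $\{c,v\}$ is consistent there, say the first. Then $(c,q,u,v)$ is (O2), with the facts listed in the order $(h,q,q',\ell)$. Hence $C=\emptyset$.

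Consider the graph of two-element edges, and let $K$ be its connected component containing $c$. If $K$ is not complete multipartite, then some fact of $K$ is nonadjacent to both ends of an edge $\{q,q'\}$ of $K$. A shortest path to that edge ends in $h,\ell,q$, after possibly exchanging $q$ and $q'$. This gives (O1) with $e=\{q,q'\}$. So $K$ is complete multipartite. It remains to show that no larger edge meets $K$.

A larger edge $e'$ cannot contain two facts $h,q$ of $K$. They would lie in the same part, and any $\ell$ from another part would give (O1) with $e=e'-h$.

Next we note the following.

(∗) If $\{h,\ell\}$ and $e+h$ are edges, where $h\notin e$ and $|e|\ge2$, then $e+\ell$ is inconsistent.

Otherwise, contracting all but two facts $q,q'$ of $e$ would give (O2).

Now suppose that $e+h$ is a larger edge with $h\in K$ and $e\cap K=\emptyset$, and let $\ell$ be adjacent to $h$. By (∗), $e+\ell$ contains an edge $e'+\ell$ with $e'\subseteq e$. Since $e$ avoids $K$, we have $|e'|\ge2$. By (∗) again, $e'+h$ is inconsistent, so $e'=e$. As $K$ is connected, both $e+u$ and $e+v$ are edges.

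Contract all but two facts $h',q$ of $e$. The set $(e-h')+u+v$ is consistent, since an edge in it would contain both $u$ and $v$. Hence $(h',q,u,v)$ is (O2), a contradiction.

*Step 2: a component that forms a matroid $M$ is uniform.*

Otherwise, $M$ has a circuit $C$ that does not span it. Since $M$ is connected, a basis of the complement of the closure of $C$ is dependent in $M/C$. This basis contains a circuit $D$ of $M/C$. The set $D$ is independent in $M$, and $|D|\ge2$.

The restriction of $M$ to $C\cup D$ has corank two and no coloops. Its dual has rank two and no loops, and the parallel classes of the dual are the complements of the circuits. One class is $D$. There are at least two others, since $D$ is not a circuit.

Take two elements of $D$ and one from each of two other classes. They form the four-element matroid of rank two with exactly one parallel pair. This matroid is self-dual, so it is a minor of $M$. Its circuits are $\{q',\ell\}$, $\{h,q,q'\}$ and $\{h,q,\ell\}$, which is (O2).

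*Step 3: combining the components.*

If no edge has three or more facts, then $H$ is multipartite. Otherwise, some uniform component $B$ has an $E_3$ minor. A uniform or complete multipartite component that is not a single edge has a $K_3$ or $P_3$ minor. By (O3), every component other than $B$ is therefore a single edge.

If $B$ is also a single edge, then $H$ is disjoint. If not, then $B$ has a $K_3$ minor. By (O3) again, the other components are $K_2$, and $H$ is a quota hypergraph.

**The size bound.** An obstruction of rank at most $r$ has at most $r+4$ facts. For each of its edges, keep at most $r$ contracted facts that witness its inconsistency. The restriction of $H$ to all these facts still has the obstruction as a minor. ∎

### A.2 Proof of Lemma 6.2

Given a CNF formula $\varphi$ with nonempty clauses, we construct a priority that has a unique g-repair exactly when $\varphi$ is unsatisfiable.

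#### A.2.1 A priority on the pairs

Take the pair $\{a_0,b_0\}$, and two pairs, indexed $o$ and $o^*$, for each occurrence $o$ of a literal. Let $o^+$ be the cyclic successor of $o$ in its clause. Define
$$a_0\succ a_{o^*},\qquad a_{o^*}\succ a_{o^+},\qquad b_o\succ b_{o^*},\qquad b_{o^*}\succ b_0,$$
and let $a_o\succ b_p$ whenever $o$ and $p$ are occurrences of complementary literals. This *pair priority* is acyclic, and no $b$-fact dominates an $a$-fact.

Regard the pairs as the edges of $nK_2$. Write $u\to v$ if the partner of $u$ dominates $v$. Exchange cycles of a repair $K$ correspond to directed cycles within $K$. The arrows are
$$b_0\leftrightarrow a_{o^*},\qquad b_o\leftrightarrow b_p\ \ (o,p\text{ complementary}),\qquad a_o\to b_{o^*}\to a_{o^+}.$$
So a repair $K$ containing $b_0$ is a g-repair exactly when it contains every $b_{o^*}$, no complementary $b_o,b_p$, and some $b_o$ from each clause. Call such a $K$ a *witness*.

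A witness exists if and only if $\varphi$ is satisfiable. It contains every fact that dominates $b_0$ in the pair priority. All priorities below extend the pair priority.

#### A.2.2 The family (F1)

A *switch* on $F$ is a priority that is contained in a linear order with facts $h>q>q'>\ell$, and that has the following properties.

- **(S1)** There are exactly two g-repairs, $A$ and $Y$.
- **(S2)** After adding $q'\succ q$, the set $A$ has an improvement and $Y$ has none.
- **(S3)** After adding $h\succ\ell$ instead, $Y$ has an improvement.

The relation in (S2) may be cyclic, but improvements are still defined for it.

**A switch gives hardness.** On $F+nK_2$, combine the switch with the pair priority. Add $a_i\succ q$ and $q'\succ b_i$ for all $i$, as well as $h\succ a_0$ and $b_0\succ\ell$. Placing the $a$-facts just above $q$ and the $b$-facts just below $q'$ shows that the result is acyclic.

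Every g-repair is $A\cup K$ or $Y\cup K$, where $K$ is a g-repair of the pairs.

- The improvement of $A$ in (S2) must use the added priority, so it inserts $q'$ and removes $q$. If $b_i\in K$, combine it with replacing $b_i$ by $a_i$ to improve $A\cup K$.
- The improvement of $Y$ in (S3) inserts $h$ and removes $\ell$. If $a_0\in K$, combine it with replacing $a_0$ by $b_0$ to improve $Y\cup K$.

The greedy repair contains all $a$-facts, so it consists of $A$ and the $a$-facts. Every other g-repair is $Y\cup K$ for a witness $K$.

Conversely, let $K$ be a witness and suppose that $Y\cup K$ has an improvement. Note that $b_0$ is not new. If $q'$ is new, then the part of the improvement in $F$ contradicts (S2). If $q'$ is not new, then no new fact of $F$ dominates a fact of $K$. So the improvement agrees with $K$ on the pairs, and its part in $F$ contradicts (S1).

It remains to give a switch for each obstruction.

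**A switch for (O1).** Choose $q'\in e-q$. Order the facts as $h$, the facts of $e\setminus\{q,q'\}$, and then $q,q',\ell$. Let each fact dominate all later facts except $\ell$.

The greedy repair $A=(e-q')+h$ improves every other consistent set that avoids $\ell$. Let $Y$ be obtained by starting with $\{\ell\}$ and scanning the remaining facts greedily. It improves every other consistent set that contains $\ell$. It has no improvement, since $\ell$ is undominated and the scan is greedy. This proves (S1).

For (S2), $A-q+q'$ improves $A$, while $q\notin Y$. For (S3), $\{h\}$ improves $Y$.

**A switch for (O2).** Let $h\succ q'$, $q\succ q'$ and $q\succ\ell$. Let $A=\{h,q\}$, and let $Y$ be the unique repair containing $\{q,\ell\}$.

A consistent set $J$ without $q$ is improved by $(J\cap\{h\})+q$. A set with $q$ but with neither $h$ nor $\ell$ is improved by $A$. Both $A$ and $Y$ are g-repairs, since $h$ and $q$ are undominated and only $q$ dominates $\ell$. This proves (S1).

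For (S2), $\{h,q'\}$ improves $A$. An improvement of $Y$ keeps $\ell$. Since $\{q,q',\ell\}$ is not an edge, $q'$ either belongs to $Y$ or conflicts with $\ell$. So $q'$ cannot be new, and the added priority has no effect on $Y$. For (S3), $A$ improves $Y$.

**A switch for (O3).** Let $E_3=\{p,q,q'\}$. Let the other component have the edges $\{h,s\}$ and $\{h,\ell\}$, and possibly $\{s,\ell\}$. Use the order $p,h,s,q,q',\ell$ and the priority
$$p\succ h,\quad h\succ s,\quad h\succ q,\quad s\succ q',\quad q\succ q',\quad q'\succ\ell .$$
Let $Y'$ be the repair of the second component that contains $\ell$. Every g-repair contains $q$, and it equals $\{h\}$ or $Y'$ on the second component. The set $\{p,q\}\cup Y'$ is improved by $\{p,q',h\}$, and $\{q,q',h\}$ is improved by $\{p,q,s\}$.

This leaves the greedy repair $A=\{p,q,h\}$ and $Y=\{q,q'\}\cup Y'$. An improvement of $Y$ keeps $\ell$, so only $p$ can be new, and $p$ dominates no fact of $Y$. Thus $Y$ has no improvement, even after adding $q'\succ q$. Finally, $\{p,q',h\}$ improves $A$ in (S2), and $\{q,q',h\}$ improves $Y$ in (S3).

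#### A.2.3 The family (F2)

Take three additional pairs. Name one of them $\{h,q\}$. Contract one fact in each of the other two, using Lemma 4.1, and name the remaining facts $q'$ and $\ell$. A set is now consistent exactly when it contains at most one of the sets $\{h,q\}$, $\{q'\}$, $\{\ell\}$ and $\{a_i,b_i\}$, $0\le i<n$.

The facts $h,q,q',\ell$ form an obstruction $F$ of kind (O2). The consistent sets that contain no pair $\{a_i,b_i\}$ are exactly those of $F+nK_2$. Use the priority constructed above for that hypergraph.

A consistent set that contains a pair $\{a_i,b_i\}$ is improved by removing its $b$-facts and adding $q'$. So every g-repair is also a g-repair of $F+nK_2$, and there is only one if $\varphi$ is unsatisfiable.

If $K$ is a witness, then an improvement of $Y\cup K$ keeps $\ell$, since its dominators $q$ and $b_0$ are not new. It thus contains no pair, and would be an improvement in $F+nK_2$. So $Y\cup K$ is a g-repair. It differs from the greedy repair, which contains all $a$-facts.

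#### A.2.4 The family (F3)

Add $b_0\succ z$. The set $J$ of all facts except $z$ is a g-repair, since $z$ dominates nothing.

Every other repair is $K+z$, where $K$ has one fact of each pair. If $b_0\notin K$, then $J$ improves it. If $b_0\in K$, then every improvement keeps $z$. So $K+z$ is a g-repair exactly when $K$ is a witness.

#### A.2.5 The family (F4)

Let every fact of $C$ dominate every fact of the pairs, and let $h$ dominate all other facts except $b_0$. Since $h$ is undominated, the unique repair containing it is a g-repair.

Any other g-repair avoids $h$. It contains $b_0$, or else $\{h\}$ improves it. It is also a g-repair of the hypergraph without $h$, so by Lemma 4.1 it is $C\cup K$ for a witness $K$.

Conversely, for a witness $K$, the set $C\cup K$ contains every dominator of $b_0$. An improvement of it would keep $b_0$ and hence avoid $h$, contradicting Lemma 4.1. ∎
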